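# Limits of the HALSX algorithm for nonnegative matrix factorization with side information: cycling and undecidable convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The HALSX algorithm of Mei, De Castro, Goude, Azaïs and Hébrail brings side information into nonnegative matrix factorization by regressing each factor on features and thresholding the result at zero. With $n$ rows and $d$ linearly independent row features, its guarantee requires $d=n$. We study what remains when $d<n$, for linear links, complete observations and a rank-one fit in exact arithmetic. For every sufficiently large $n$ and every $3\le d\le n-1$, we construct integer features and a positive integer $n\times3$ matrix on which HALSX simulates a universal Turing machine. Whether it converges from a given starting vector is therefore undecidable. The simulation is also possible, with high probability, on Gaussian features with $d\ge3$ and $n/d$ large, for suitably chosen nonnegative data. We also give a $3\times2$ example, stable under perturbation, that cycles from almost every start, and we determine all feature spaces of dimension at least two on which the update is exact.

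## 1 Introduction

Hierarchical Alternating Least Squares (HALS) is a standard algorithm for nonnegative matrix factorization (NMF). It updates one column of a factor at a time, by solving a least squares problem and setting the negative entries to zero. This update is an exact block minimization, and the convergence theory of HALS rests on that fact.

Mei, De Castro, Goude, Azaïs and Hébrail [1] adapted the method to factors that depend on known features. In their algorithm, HALSX, the least squares step becomes a regression on the features. Their Propositions 6 and 7 state that the update is still exact, and that full-rank limit points are critical, if the regression has a Jacobian whose rank equals the number $n$ of rows. For a linear link, the features must then span $\mathbb R^n$, so they place no restriction on the factor. Side information restricts the factor only when the number $d$ of independent features is less than $n$.

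In this work, we show that removing a single feature can change the behavior completely. With $d=n$ and complete observations, rank-one HALSX is the power method. With $d=n-1$ and $n$ large, it can simulate a universal Turing machine on a positive matrix with three columns.

The remainder of this section defines the setting and discusses earlier work. Section 2 classifies the feature spaces on which the update is exact. Section 3 gives a small cycling example. Section 4 proves the main result, Theorem 5, and Section 5 transfers it to Gaussian features.

### 1.1 Model and algorithm

We consider linear HALSX [1, Algorithm 2 and Section 3.4] in its simplest setting. A nonnegative matrix $V\in\mathbb R^{n\times m}$ is completely observed. The row features form a matrix $X\in\mathbb R^{n\times d}$ of rank $d$, and the column factor has no side information. The factorization has rank one, so the objective is
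$$
\|V-(X\theta)_+\,g^T\|_F^2,\qquad \theta\in\mathbb R^d,\quad g\in\mathbb R^m_+ .\tag{1}
$$
Here $(\cdot)_+$ is the entrywise positive part. Let $L=\operatorname{col}X$ be the *feature space* and $P$ the orthogonal projector onto $L$. One sweep of HALSX is
$$
f^{t+1}=\frac{(PVg^t)_+}{\|g^t\|^2},\qquad g^{t+1}=\frac{V^Tf^{t+1}}{\|f^{t+1}\|^2}.\tag{2}
$$
We run (2) in exact arithmetic, without a stopping rule. A run is *well defined* if no denominator vanishes. It *converges* if the fit $\widehat V^t=f^t(g^t)^T$ converges. This notion ignores the scaling ambiguity between the two factors.

Up to a positive scalar, $g^{t+1}$ equals $T(g^t)$, where
$$
T(g)=V^T(PVg)_+ .
$$

**Lemma 1.** *Suppose that all the iterates $T^t(g^0)$ are positive multiples of points of a compact subset of $\mathbb R_+^m$ on which $T$ does not vanish. Then the run is well defined, and it converges if and only if $g^t/\|g^t\|$ converges.*

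*Proof.* No denominator in (2) vanishes, since $T(g^t)\neq0$. The fit
$$\widehat V^{t+1}=\frac{(PVg^t)_+\,T(g^t)^T}{\|(PVg^t)_+\|^2}$$
depends only on the direction of $g^t$, and is continuous and nonzero on the compact set. This gives one implication, and shows that a limit of the fits is nonzero and nonnegative. The converse follows because $g^t$ is a positive multiple of $(\widehat V^t)^T\mathbf 1$. ∎

Table 1 summarizes the results by number of features.

| Number of features | Worst-case behavior of (2) | Reference |
|---|---|---|
| $d=1$ or $d=n$ | every well-defined run converges | Corollary 4 |
| $2\le d\le n-1$ | a cycle from almost every start | Corollary 4 |
| $3\le d\le n-1$, $n$ large | convergence is undecidable | Theorem 5 |

*Table 1: Rank-one HALSX with complete observations and linear row features.*

### 1.2 Prior works

HALS was introduced in [2] and, as the rank-one residue iteration, in [3]. A more recent convergence analysis is given by Hou, Chu and Liao [4]. Hautecoeur and Glineur [5] generalize HALS to polynomial and spline factors by projecting onto a cone of nonnegative functions. HALSX instead projects onto a subspace and then onto the orthant.

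Truncating an unconstrained least squares solution is known to lack the guarantees of exact block minimization; see for example [6]. Powell [7] showed that even exact coordinate descent can cycle. These works concern other iterations. To our knowledge, the convergence of HALSX with $d<n$ had not been settled.

The simulation of Turing machines by piecewise affine maps of the plane is due to Moore [8] and to Koiran, Cosnard and Garzon [9]. We use their encoding in Section 4.1. Siegelmann and Sontag [10] proved that recurrent networks with piecewise linear activations are universal. Computations have also been embedded in learning dynamics [11], [12].

The map $T$ is a network with one layer of ramp units, but the usual constructions do not apply to it. They use biases, and they choose input and output weights freely and with both signs. Here there are no biases, and the output weights $V$ are nonnegative. When $d=n-1$, the input weights $PV$ differ from the output weights by a matrix of rank at most one. The contribution of Section 4 is an exact simulation under these constraints.

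## 2 Feature spaces on which the update is exact

**Definition 1.** A feature space is *categorical* if it has a basis of nonnegative vectors with disjoint supports.

The space $\mathbb R^n$ is categorical, and so is the span of the indicators of one categorical variable.

**Theorem 2.** *Let $d\ge2$.*

1. *If $L$ is categorical, then for every real matrix $R$ and every $g\neq0$, the vector $(PRg)_+/\|g\|^2$ minimizes $\|R-fg^T\|_F$ over all $f$ of the form $(X\theta)_+$.*
2. *Otherwise, there is a nonempty open set of positive vectors $u$ with the following property. For $V=uv^T$ with $v>0$, and for every positive start, the fit is constant from the first sweep on. At each iterate, the objective (1) is differentiable in $\theta$ with nonzero gradient, and no update of $f$ is an exact minimization.*

*Proof.* (1) Let $q_1,\dots,q_d$ be a nonnegative orthonormal basis of $L$. The vectors $(X\theta)_+$ form the cone generated by the $q_j$. The projection of a vector $r$ onto this cone is $\sum_j\langle r,q_j\rangle_+q_j=(Pr)_+$. Apply this to $r=Rg/\|g\|^2$.

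(2) If $P$ were entrywise nonnegative, the Perron–Frobenius theorem would show that each of its nonzero irreducible diagonal blocks projects onto the span of a positive vector. Then $L$ would be categorical. Hence $P_{ab}<0$ for some $a,b$.

Let $p_i$ be the columns of $P$, so that $z_i=\langle z,p_i\rangle$ for $z\in L$. The set $C=\{c:p_c\notin\mathbb Rp_a\}$ is nonempty because $d\ge2$. We first find $u\ge0$ such that $z=Pu$ has a negative entry and satisfies $z_a>0$ and $z_c>0$ for some $c\in C$.

- If $P_{ca}\ge0$ for some $c\in C$, take $z=p_a+\varepsilon p_c$ with $\varepsilon>0$ small.
- Otherwise, the identity $p_a=\sum_iP_{ia}p_i$ gives a relation $\mu p_a+\sum_{c\in C}|P_{ca}|p_c=0$. Its inner product with $p_a$ shows that $\mu>0$. This is a positive relation among vectors that span $L$, so every $z\in L$ equals $Pu$ for some $u\ge0$. Take any $c\in C$ and any $z\in L$ with $z_a,z_c>0$. The relation forces a negative entry.

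By perturbation, there is a nonempty open set of positive $u$ with these properties on which $z=Pu$ has a constant sign pattern, and $z_i\ne0$ whenever $p_i\ne0$. Let $D$ be the diagonal indicator matrix of the positive entries. Then $\operatorname{rank}(PDP)=\operatorname{rank}(DP)\ge2$.

Suppose that $PDu$ and $PDPu$ are linearly dependent throughout this open set. This is a polynomial condition, so it holds for all $u\in\mathbb R^n$. Thus $PDy$ and $PDy'$ are dependent for all $y\in L^\perp$ and $y'\in L$. The rank bound forces $PDy=0$. Hence $PD=PDP=DP$, and $z_+=Dz$ belongs to $L$. This gives the contradiction
$$0\le\langle u,z_+-z\rangle=\langle z,z_+-z\rangle<0 .$$
So on a smaller nonempty open set, $X^TD(u-\gamma z)\ne0$ for every scalar $\gamma$.

For $V=uv^T$ and $t\ge1$, the iterates $f^t$ and $g^t$ are positive multiples of $z_+$ and $v$. The fit is $\gamma z_+v^T$ with $\gamma=\langle u,z_+\rangle/\|z_+\|^2$. The gradient in $\theta$ is a nonzero multiple of $X^TD(u-\gamma z)$. Immediately after an update of $f$, the same formula holds with $\gamma=1$. ∎

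## 3 HALSX with a stable cycle

In Theorem 2 the runs converge, although not to a critical point. Convergence itself can fail with three rows.

**Theorem 3.** *Let*
$$
V=\begin{pmatrix}46&34\\13&5\\67&75\end{pmatrix},\qquad X=\begin{pmatrix}-2&3\\2&2\\1&-2\end{pmatrix}.
$$
*From all but countably many nonnegative starting directions, the fit eventually alternates between two distinct matrices. The same holds for every pair $(V,X)$ sufficiently close to this one.*

*Proof.* Write $g=\frac12(1+s,1-s)$ with $s\in[-1,1]$. Then
$$Vg=(6s-2,\;4s+2,\;1-4s)+7\,(6,1,10).$$
The first vector lies in $L$ and the second is orthogonal to $L$. A sweep therefore replaces $s$ by
$$
\varphi(s)=\begin{cases}
-4/71,& -1\le s\le -1/2,\\[2pt]
\dfrac{4+32s}{89-248s},& -1/2\le s\le 1/4,\\[6pt]
4/9,& 1/4\le s\le 1/3,\\[2pt]
\dfrac{26s-2}{138s-31},& 1/3\le s\le 1.
\end{cases}
$$
Since $\varphi(4/9)=86/273\in(1/4,1/3)$, the points $4/9$ and $86/273$ form a cycle. The two corresponding fits have different row spaces.

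The second branch increases and the fourth decreases, so $\varphi\le4/9$. The polynomial $248s^2-57s+4$ has no real root, so $\varphi(s)>s$ on $[-1,1/4]$. Every orbit therefore enters the invariant interval $[1/4,4/9]$.

The Möbius map of the fourth branch has fixed points $s_\pm=(57\pm\sqrt{2145})/276$. Its derivative at $s_+$ is $-530/(138s_+-31)^2<-1$. Under this Möbius map, every point other than $s_+$ tends to $s_-<1/4$. Consequently, an orbit of $\varphi$ either hits $s_+$, or reaches $[1/4,1/3]$ and joins the cycle.

The two constant values are rational and $s_+$ is not, so their orbits join the cycle. Every other point has at most two preimages. Hence only countably many starts lead to $s_+$.

After a small perturbation there are still four branches. The first and third remain constant, because only one entry of $PVg$ is positive on each. The strict inequalities above persist, and the orbits of the two constant values still reach the interior of the third branch. The same argument applies. ∎

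**Corollary 4.** *If $d=1$ or $d=n$, every well-defined run of (2) converges. For every $2\le d\le n-1$, there is an instance that cycles from all but countably many starting directions.*

*Proof.* If $d=n$, then $T(g)=V^TVg$. This is the power method for a positive semidefinite matrix.

If $d=1$, write the feature as $x=x_+-x_-$ and put $M=VV^T$. Each $f^t$ is a positive multiple of $x_+$ or of $x_-$. A switch from $x_+$ to $x_-$ requires $x^TMx_+<0$, and the reverse switch requires $x^TMx_->0$. Together they would give $x^TMx<0$. So the fit is eventually constant.

For the other values of $d$, append $n-3$ zero rows to both matrices of Theorem 3, and add the indicators of $d-2$ of these rows as features. ∎

## 4 Undecidability of HALSX convergence

**Theorem 5.** *For every Turing machine there is an integer $n_0$ with the following property. For each $n\ge n_0$ there are*

- *a matrix $V\in\mathbb Z^{n\times3}$ with positive entries,*
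- *for each $3\le d\le n-1$, a feature matrix $X\in\mathbb Z^{n\times d}$ of rank $d$, which has a column of ones if $d\ge4$,*
- *for each binary word, a nonempty open cone of positive starting vectors, with rational generators computable from the word,*

*such that every run of (2) started in this cone is well defined, and converges if and only if the machine halts on the word.*

*For a universal machine, it is therefore undecidable whether HALSX, on this fixed pair $(V,X)$, converges from a given positive integer vector. Moreover, for some fixed tolerance, the number of sweeps a convergent run needs to stay within that tolerance of its limit has no computable bound in terms of the starting vector.*

The direction of $g\in\mathbb R^3$ is a point of a projective plane. We encode the machine by a piecewise affine map of this plane, and factor each affine piece into many elementary steps. The positivity of $V$ imposes a convexity condition on the denominators of these steps. Each step is then slightly non-affine, and we arrange for the distortions to cancel exactly. Finally, we realize all the steps with a single data matrix.

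### 4.1 Machines as strip maps

Let $I_1,\dots,I_K$ be disjoint compact intervals, all disjoint from $I_0=[-1,1]$. A *strip map* $\Phi$ is a map that agrees on each rectangle $[-1,1]\times I_i$, $i\ge1$, with an invertible rational affine map $\Phi_i$.

We recall the standard encoding [8], [9]. Cutting the tape at the head turns a Turing machine into a finite program with two stacks over the alphabet $\{0,1,2\}$. The symbol $2$ marks the bottom of a stack, and is pushed back whenever it is popped. One of the stacks is active.

Put $\pi_a(u)=(2a+u)/5$. A stack $a_1\cdots a_l$ is represented by any point of $\pi_{a_1}\circ\dots\circ\pi_{a_l}([0,1])$. A configuration is represented by $(x,2j+u)$, where $j\ge1$ is the current instruction, $u$ represents the active stack and $x$ the other one. With $j'$ the next instruction, the four kinds of instruction act as follows.

- **Push $a$:** $(x,2j+u)\mapsto(x,2j'+\pi_a(u))$.
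- **Pop and branch:** $(x,2j+\pi_a(u))\mapsto(x,2j'+u)$, where $j'$ may depend on $a$.
- **Swap the stacks:** $(x,2j+u)\mapsto(u,2j'+x)$.
- **Halt:** $(x,2j+u)\mapsto(x/2,u/2)$.

The three intervals $\pi_a([0,1])$ are disjoint, so this defines a strip map. Each input word is represented by a rational rectangle with nonempty interior. If the machine halts, every orbit from this rectangle reaches the unit disc. Otherwise, every such orbit stays forever in the domain of $\Phi$.

### 4.2 Products of step matrices

A *step matrix* is a matrix
$$
A(a,b,c,e)=\begin{pmatrix}a&0&b\\0&1&1\\c&1&e\end{pmatrix}.
$$
It acts on homogeneous coordinates $(q,x,y)$. On the plane $q=1$ it induces the map
$$
(x,s)\mapsto\Big(\frac{x+s}{a+bs},\;\frac{c+x+es}{a+bs}\Big).\tag{3}
$$
We call $a+bs$ its *denominator*. If $(a,b)=(2,0)$, the map (3) is affine, with linear part
$$M(e)=\tfrac12\begin{pmatrix}1&1\\1&e\end{pmatrix}.$$

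A *word* is a sequence $e_0,\dots,e_{r-1}$ of real numbers different from $1$. Put $Q_0=I$ and $Q_j=M(e_{j-1})\cdots M(e_0)$. Let $\eta_j$ be the second row of $Q_j$. We call $Q_r$ the product of the word.

**Lemma 6.** *Let $D_1,\dots,D_K\in GL_2(\mathbb R)$. There is a length $r\ge6$ and, for each $i$, a word $(e_j)_{j<r}$ and numbers $(s_j)_{j<r}$ in $(-\frac12,\frac12)$, such that:*

1. *$Q_r=D_i$, and the map $(e_j)\mapsto Q_r$ has a surjective differential at this word;*
2. *$s_0=0$, $\;\sum_j2^js_j=0$, and $\sum_j(s_j-1)\eta_j=0$;*
3. *$e_2\ne-1$ and $4s_3\ne s_1+2e_2s_2$;*
4. *the numbers $s_j$ with $j\ge1$, taken over all $i$, are nonzero and pairwise distinct.*

*Proof.* Let $e=-11+8\sqrt2$ and $e'=-11-8\sqrt2$, and put $R=M(e')M(e)$. Then
$$\operatorname{tr}R=\frac{3+ee'}4=-1,\qquad \det R=\frac{(e-1)(e'-1)}{16}=1.$$
Thus $I+R+R^2=0$, and the word $W=(e,e',e,e',e,e')$ has product $I$.

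We show that the differential at $W$ is surjective. Its image $\mathcal U$ is spanned by $Y=R^{-1}\partial_eR$, $Y'=R^{-1}\partial_{e'}R$ and their conjugates by powers of $R$. The space of $2\times2$ matrices is the direct sum of
$$\mathcal U_1=\operatorname{span}(I,R),\qquad \mathcal U_2=\{H:\operatorname{tr}H=\operatorname{tr}RH=0\}.$$
Conjugation by $R$ is the identity on $\mathcal U_1$ and has no real eigenvector in $\mathcal U_2$. Since $\mathcal U$ is invariant, it is the sum of its intersections with these two planes. The vectors
$$(\operatorname{tr}Y,\operatorname{tr}RY)=\Big(\frac{e'-1}{16},\frac{e'}4\Big),\qquad(\operatorname{tr}Y',\operatorname{tr}RY')=\Big(\frac{e-1}{16},\frac e4\Big)$$
are independent, so $\mathcal U\supseteq\mathcal U_1$. The matrix $Y$ has rank one, while every nonzero element of $\mathcal U_1$ is invertible. Hence $\mathcal U\cap\mathcal U_2\ne0$, and so $\mathcal U\supseteq\mathcal U_2$.

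Products of six-letter words therefore cover a neighborhood of $I$. Such a neighborhood generates the connected group $GL_2^+(\mathbb R)$ as a semigroup. The word $(0,2,2,2,2,2)$ has a product with negative determinant. So every $D_i$ is the product of a word whose length is divisible by six. Pad these words with $W$ to a common length, and then put $N\ge7$ further copies of $W$ in front of each. Property 1 holds, and $e_2=e\neq-1$.

Fix $i$. For $j<6N$, the sequence $\eta_j$ has period six. It sums to zero over a period, because $I+R+R^2=0$. Hence $\zeta=\sum_{j<r}\eta_j$ does not depend on $N$. The vectors $\eta_0=(0,1)$ and $\eta_1=(1,e)/2$ are independent, so we can write $\zeta=\alpha\eta_0+\beta\eta_1$.

Choose $\lambda_1=\dots=\lambda_{N-2}>0$ and $\lambda_{N-1}$ such that $\sum_l64^l\lambda_l=0$ and $\sum_l\lambda_l=1$. Then $|\lambda_{N-1}|<\lambda_1\le1/(N-3)$. Set $s_{6l}=\alpha\lambda_l$ and $s_{6l+1}=\beta\lambda_l$ for $1\le l<N$, and set all other $s_j$ to zero. For large $N$, this solves the linear system in property 2 with all $|s_j|<1/2$.

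It remains to perturb this solution. The coefficient vectors $(2^j,\eta_j)$ form a basis of $\mathbb R^3$ on each of the index sets $\{6,7,12\}$, $\{18,19,24\}$ and $\{30,31,36\}$. So the variables $s_j$, $j\ge1$, outside any one of these sets are free parameters of the system. Treat the indices $i$ in turn. Each of the finitely many equalities forbidden by properties 3 and 4 avoids one of the three sets, and hence does not hold on the whole solution space. A generic nearby solution satisfies none of them. ∎

The next lemma turns an approximate real factorization into an exact rational one.

**Lemma 7.** *Let $A_j^0=A(2,0,c_j,e_j)$ for $j=1,2,3$, with all $e_j\ne1$, $e_2\ne-1$ and $c_2\ne0$. There are a neighborhood of this triple and constants $C,\varepsilon_0>0$ with the following property. Let $(A_1,A_2,A_3)$ be step matrices in the neighborhood, and let $H$ be a rational matrix within $\varepsilon$ of $A_3A_2A_1$, where $0<\varepsilon\le\varepsilon_0$. Then $H=A_3'A_2'A_1'$ for rational step matrices with $\|A_j'-A_j\|\le C\varepsilon$.*

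*Proof.* Let $\mathbf q_j,\mathbf x_j,\mathbf y_j$ be the rows of $A_j\cdots A_1$, with the standard basis for $j=0$. Put $\Pi_j=\operatorname{span}(\mathbf q_j,\mathbf y_j)$. Two consecutive bases are related by a step matrix exactly when
$$
\mathbf x_{j+1}=\mathbf x_j+\mathbf y_j,\qquad \mathbf q_{j+1}\in\Pi_j,\qquad \mathbf y_{j+1}-\mathbf x_{j+1}\in\Pi_j.\tag{4}
$$

At the triple $(A_j^0)$, the planes $\Pi_0,\Pi_1,\Pi_2$ are pairwise distinct. Consecutive planes differ because $\mathbf y_{j+1}\in\mathbf x_j+\Pi_j$. The planes $\Pi_0$ and $\Pi_2$ differ because the middle entry of $\mathbf y_2$ is $1+e_2$. In addition, $\mathbf y_1$ and $\mathbf y_2-\mathbf x_2=c_2\mathbf q_1+(e_2-1)\mathbf y_1$ are independent. These properties hold uniformly on a small neighborhood.

Now let $\mathbf q_3,\mathbf x_3,\mathbf y_3$ be the rows of $H$, and rebuild the intermediate bases. Keep $\Pi_0$ and $\mathbf x_1$, and put $\Pi_2=\operatorname{span}(\mathbf q_3,\mathbf y_3-\mathbf x_3)$. Choose a rational point
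$$\mathbf x_2\in(2\mathbf x_1+\Pi_0)\cap(\mathbf x_3+\Pi_2).$$
The two affine planes are rational and transversal, so this point can be taken within $O(\varepsilon)$ of its old value. Put
$$\mathbf y_1=\mathbf x_2-\mathbf x_1,\qquad \mathbf y_2=\mathbf x_3-\mathbf x_2,\qquad \Pi_1=\operatorname{span}(\mathbf y_1,\mathbf y_2-\mathbf x_2).$$
Finally, choose rational vectors $\mathbf q_1\in\Pi_0\cap\Pi_1$ and $\mathbf q_2\in\Pi_1\cap\Pi_2$. By transversality, they too can be taken within $O(\varepsilon)$ of their old values.

For small $\varepsilon$ the new triples are bases, and $\Pi_j=\operatorname{span}(\mathbf q_j,\mathbf y_j)$ for $j=1,2$. They satisfy (4), so their transition matrices are the required $A'_j$. ∎

### 4.3 Simulation with convex denominators

**Definition 2.** A *convex family* is a finite collection of pairs $(J,A)$, where the $J$ are disjoint compact intervals in $[-1,1]$ and the $A$ are rational step matrices, such that:

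- the pair $(\{1\},A(2,0,0,1))$ belongs to the collection;
- on each interval $J$, the denominator of its own matrix is strictly larger than every other denominator;
- all denominators are at least $3/2$ on $[-1,1]$.

Let $\Omega$ be the union of the rectangles $[-1,1]\times J$ with $J\ne\{1\}$. The family defines a map $\Psi:\Omega\to\mathbb R^2$, given on each rectangle by (3) for the corresponding matrix.

**Proposition 8.** *For every strip map $\Phi$, there are a convex family, an integer $r$ and a rational $\rho>0$ such that:*

1. *for each $p$ in the domain of $\Phi$, the points $\Psi^j(\rho p)$ with $0\le j<r$ lie in $\Omega$, the first two lie in different rectangles, and $\Psi^r(\rho p)=\rho\,\Phi(p)$;*
2. *the disc $\|p\|\le\rho$ lies in $\Omega$, and $\|\Psi(p)\|\le\frac34\|p\|$ on this disc.*

*Proof.* Write $\Phi_i(p)=D_ip+o_i$ and apply Lemma 6. We build a chain of $r$ step matrices for each $i$, and omit $i$ from the notation where possible.

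*Step 1: an affine chain.* Put $s_r=0$, $\xi_0=0$ and $\xi_{j+1}=(\xi_j+s_j)/2$. Then $|\xi_j|<1/2$ and $\xi_r=2^{-r}\sum_j2^js_j=0$. Let
$$c_j=2s_{j+1}-\xi_j-e_js_j,\qquad A_j=A(2,0,c_j,e_j).$$
By induction,
$$
A_{j-1}\cdots A_0=2^j\begin{pmatrix}1&0\\(\xi_j,s_j)^T&Q_j\end{pmatrix}.\tag{5}
$$
The whole product is $B=2^r\operatorname{diag}(1,D_i)$. Since $\xi_2=s_1/2$, property 3 of Lemma 6 gives $c_2\ne0$. Thus Lemma 7 applies near $(A_1,A_2,A_3)$.

*Step 2: cancellation to first order.* Let $\delta>0$ be small. The tangent at $\sigma$ to the parabola $2+\frac\delta2(s-1)^2$ is
$$
\ell_\sigma(s)=2+\frac\delta2\big((s-1)^2-(s-\sigma)^2\big)=2+\delta\,\frac{1-\sigma^2}2+\delta(\sigma-1)s.\tag{6}
$$
Replace the denominator of $A_j$ by $\ell_{s_j}$. By (5), the derivative of the product at $\delta=0$ has first row
$$
2^{r-1}\sum_{j<r}\Big(\tfrac12(s_j-1)^2,\;(s_j-1)\eta_j\Big)=2^r(\gamma,0,0)
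$$
for some number $\gamma$. The last two entries vanish by property 2 of Lemma 6. So the derivative differs from $\gamma B$ by a matrix whose first row is zero.

Every matrix whose first row is zero arises as a first-order variation of the product in the parameters $c_j,e_j$. Indeed, the $e_j$ give an arbitrary lower right block, by property 1 of Lemma 6. The parameters $c_{r-1}$ and $c_{r-2}$ leave this block unchanged, and move the lower left block in the independent directions $(0,1)$ and $(1,e_{r-1})$. We can therefore change the $c_j,e_j$ linearly in $\delta$ so that the resulting step matrices satisfy
$$
A_{r-1}(\delta)\cdots A_0(\delta)=(1+\gamma\delta)B+O(\delta^2).\tag{7}
$$

*Step 3: exact cancellation.* Take $\delta$ rational and put $\rho=\delta^2$. Choose rational affine functions $\kappa_0,\dots,\kappa_K$, independent of $\delta$, such that $\kappa_i$ is strictly the largest on $I_i$. For instance, take the pieces of a convex piecewise affine function with one breakpoint in each gap between the intervals.

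Give the first matrix of chain $i$ the denominator
$$
\ell_0(s)+\delta^2\rho\,\kappa_i(s/\rho),\tag{8}
$$
and round all other parameters to rational numbers within $\delta^2$. Each matrix changes by $O(\delta^2)$. Choose a rational number $\chi$ within $\delta^2$ of $2^r(1+\gamma\delta)$. By (7), the product is within $O(\delta^2)$ of
$$
H_i=\chi\begin{pmatrix}1&0\\\rho\,o_i&D_i\end{pmatrix}.
$$
Denote the rounded matrices again by $A_j$. Their inverses stay bounded as $\delta\to0$. Apply Lemma 7 to the rational matrix $(A_{r-1}\cdots A_4)^{-1}H_iA_0^{-1}$. After changing $A_1,A_2,A_3$ by $O(\delta^2)$, the chain is rational and its product is exactly $H_i$.

*Step 4: the family.* Let $\mu$ be the least distance between two of the numbers $0$, $1$ and the $s_j$ with $1\le j<r$, taken over all chains. The family consists of the following pairs:

- the first matrix of chain $i$, on the interval $\rho I_i$;
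- matrix $j\ge1$ of each chain, on $[s_j-\mu/4,\,s_j+\mu/4]$;
- the matrix with $c=0$, $e=-1$ and denominator (8) for $i=0$, on $\rho I_0$;
- the matrix $A(2,0,0,1)$, whose denominator is $\ell_1$, on $\{1\}$.

For small $\delta$, these intervals are disjoint. Each lies within $\mu/4$ of a center $\sigma\in\{0,1,s_j\}$, and its denominator is $\ell_\sigma+O(\delta^2)$. By (6), on its own interval this denominator exceeds every denominator with another center by at least $\delta\mu^2/4-O(\delta^2)>0$. The denominators with center $0$ are correctly ordered by (8). All denominators are $2+O(\delta)$ on $[-1,1]$. Hence the family is convex.

Let $p\in[-1,1]\times I_i$ with $i\ge1$. The first $j$ matrices of chain $i$ send $(1,\rho p)$ to $2^j(1,\xi_j,s_j)+O(\delta)$, uniformly in $p$. For small $\delta$, the map $\Psi$ therefore applies the matrices of this chain in order. Since $H_i(1,\rho p)=\chi\,(1,\rho\Phi_i(p))$, assertion 1 follows.

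On the disc of radius $\rho$, we have $\Psi(x,s)=(x+s,x-s)/(2+O(\delta))$. Since $\sqrt2/2<3/4$, assertion 2 follows. ∎

### 4.4 Construction of the data and the features

**Proposition 9.** *For every convex family there are an integer $n_0$ and a matrix $G\in GL_3(\mathbb Q)$ with the following property. For each $n\ge n_0$, there are a positive integer matrix $V$ of size $n\times3$, a rational $n\times3$ matrix $Z$ of rank three, and a nonzero rational vector $w$ with $w^TZ=0$ and $w^T\mathbf 1=0$, such that:*

1. *$PV=Z$ for every feature space with $\operatorname{col}Z\subseteq L\subseteq w^\perp$;*
2. *for $p\in\Omega$, the vector $g=G(1,p)$ is positive, no entry of $Zg$ is zero, and $V^T(Zg)_+$ is a positive multiple of $G(1,\Psi(p))$.*

*Proof.* Let
$$\mathcal C=\{(q,x,y):q>2|x|+2|y|\},\qquad h=(3,0,1)\in\mathcal C .$$
We first construct $V$ with rows in $\mathcal C$, and rotate it at the end.

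A *unit* is a rational triple $(\lambda,\nu,\omega)$, with $\lambda>0$, $\nu\in\mathbb R^3$ and $\omega\in\mathbb R$, such that $v=\nu+\omega h$ lies in $\mathcal C$. It represents the map $g\mapsto\lambda v\langle\nu,g\rangle_+$. For a collection of units, put $\Lambda=\sum\lambda\omega\nu$.

*Step 1: a sum of ramps.* Let $\varepsilon>0$ be small and rational. Replace the matrix on $\{1\}$ by $A(2,-\varepsilon,0,1)$. This preserves the strict order of the denominators and does not change $\Psi$.

Consider two consecutive intervals, with matrices $A$ on the left and $A'$ on the right. Choose rational points $\tau<\tau'$ in the open gap between them, independent of $\varepsilon$, such that the denominator of $A$ is larger at $\tau$ and that of $A'$ is larger at $\tau'$. The middle row and column of $A-A'$ vanish. Hence, for $g=(q,x,y)$,
$$(A-A')g=(\alpha_\tau,0,\beta_\tau)(\tau q-y)+(\alpha_{\tau'},0,\beta_{\tau'})(\tau'q-y)$$
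with unique rational coefficients. Evaluating at $(1,0,\tau')$ and $(1,0,\tau)$ shows that $\alpha_\tau,\alpha_{\tau'}>0$. All coefficients have limits as $\varepsilon\to0$, and the limits of the $\alpha_\tau$ are positive.

Summing over the gaps, the map
$$F(g)=A(2,-\varepsilon,0,1)g+\sum_\tau(\alpha_\tau,0,\beta_\tau)(\tau q-y)_+$$
agrees with $Ag$ whenever $q>0$ and $y/q$ lies in the interval of $A$. Put $E=\operatorname{diag}(1,\varepsilon,\varepsilon)$ and $\Omega_\varepsilon=\{E(1,p):p\in\Omega\}$. Then
$$
EF(E^{-1}g)=A(2,-1,0,1)g+\sum_\tau(\alpha_\tau/\varepsilon,0,\beta_\tau)(\varepsilon\tau q-y)_+ .\tag{9}
$$

*Step 2: the units.* The term of (9) with index $\tau$ is represented by
$$
\nu=(\varepsilon\tau,0,-1),\qquad \lambda=\frac{\alpha_\tau-3\varepsilon\beta_\tau}{\varepsilon(3+\varepsilon\tau)},\qquad \omega=1+\frac{\beta_\tau}{\lambda}.
$$
As $\varepsilon\to0$, we have $\varepsilon\lambda=\alpha_\tau/3+O(\varepsilon)$, $\omega\to1$ and $v\to(3,0,0)$. So this is a unit for small $\varepsilon$. The form $\langle\nu,g\rangle$ does not vanish on $\Omega_\varepsilon$, because $\tau$ lies in a gap.

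For the linear term of (9), use the following five units. The first line gives two of them, with the signs chosen together.

| $\lambda$ | $\nu$ | $\omega$ | $v=\nu+\omega h$ |
|---|---|---|---|
| $1/2$ | $(1/25,\pm1,\pm1)$ | $4$ | $(301/25,\pm1,4\pm1)$ |
| $24/25$ | $(1,0,0)$ | $-1/6$ | $(1/2,0,-1/6)$ |
| $1/4$ | $(1,0,-1)$ | $1$ | $(4,0,0)$ |
| $24/625$ | $(1,0,0)$ | $0$ | $(1,0,0)$ |

For small $\varepsilon$, all five forms $\langle\nu,g\rangle$ are positive on $\Omega_\varepsilon$. Direct summation over these five units gives
$$\sum\lambda v\nu^T=A(2,-1,0,1),\qquad \sum\lambda\omega\nu=\tfrac14(1,0,-1).$$
Thus the whole collection represents (9) on $\Omega_\varepsilon$.

Let $\ell$ be the denominator on the leftmost interval. Telescoping gives $\sum_\tau\alpha_\tau(\tau-s)=\ell(s)-2+\varepsilon s$. Hence, uniformly for $g=E(1,x,s)\in\Omega_\varepsilon$,
$$
\langle\Lambda,g\rangle=\frac14+\frac{\ell(s)-2}3+O(\varepsilon)\ge\frac1{12}-O(\varepsilon).\tag{10}
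$$
Fix $\varepsilon<1/4$ small enough for this to be positive.

*Step 3: the rows.* Replace each unit of weight $\lambda=\lambda'/\lambda''$, with $\lambda',\lambda''$ positive integers, by $\lambda'\lambda''$ identical rows
$$(\nu_i,w_i,v_i)=(\nu,\omega,v)/\lambda''.$$
Then $\sum_iv_i\langle\nu_i,g\rangle_+$ equals (9) on $\Omega_\varepsilon$, and $\sum_iw_i\nu_i=\Lambda$.

Next, replace each row that comes from the unit with $\omega=-1/6$ by $N^2$ copies divided by $N$. Both identities persist, while $\sum_iw_i\to-\infty$ as $N\to\infty$. Add one more row:
$$w_0=-\sum_{i\ge1}w_i,\qquad \nu_0=-\Lambda/w_0,\qquad v_0=\nu_0+w_0h .$$
For large $N$, we have $w_0>0$ and $v_0\in\mathcal C$. By (10), $\langle\nu_0,g\rangle<0$ on $\Omega_\varepsilon$. The new row is therefore thresholded to zero there and does not change the map.

Let $n_0$ be the number of rows. Any larger number is reached by repeatedly splitting a row with $w_i=0$ into its multiples by $3/5$ and $4/5$.

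Let $Z$ and $V$ have rows $\nu_i$ and $v_i$. The table shows that $Z$ has rank three. By construction,
$$V=Z+wh^T,\qquad w^TZ=0,\qquad w^T\mathbf 1=0 .$$
This proves assertion 1.

*Step 4: positivity.* The symmetric orthogonal matrix
$$O=\frac13\begin{pmatrix}1&2&2\\2&1&-2\\2&-2&1\end{pmatrix}$$
maps $\mathcal C$ into the open positive orthant. Moreover, $\Omega_\varepsilon\subset\mathcal C$. Replace $V,Z$ by $VO,ZO$, multiply both by a positive integer that clears the denominators, and put $G=OE$. Assertion 2 follows from (9). ∎

*Proof of Theorem 5.* Apply Proposition 8 to the strip map of the machine, and then apply Proposition 9. For each $3\le d\le n-1$, choose a rational subspace $L$ of dimension $d$ between $\operatorname{col}Z$ and $w^\perp$, and an integer basis $X$ of $L$. If $d\ge4$, we can arrange for this basis to contain $\mathbf 1$.

The cone of an input word consists of the positive multiples of $G(1,\rho p)$, where $p$ lies in the interior of the rectangle representing the word. For such a start, $g^t$ is a positive multiple of $G(1,\Psi^t(\rho p))$. The points $\Psi^t(\rho p)$ stay in the compact set $\Omega$, so Lemma 1 applies.

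If the machine halts, these points reach the disc of radius $\rho$ and tend to $0$. The run converges. Otherwise, they move infinitely often between different members of a finite collection of disjoint compact rectangles. The run does not converge. An integer vector in the cone is computable from the word, so undecidability follows from that of the halting problem.

All halting runs have the same nonzero limit, whose rows are multiples of $G(1,0,0)$. During every simulated instruction, the orbit visits a rectangle that does not contain $0$. The fit is then at least a fixed distance from this limit. A computable bound on the number of sweeps needed to stay within half that distance would bound the running time of the machine, and so decide the halting problem. ∎

**Remark.** Undecidability extends to every rank $k$. Use the data $\operatorname{diag}(V,I_{k-1})$, the features $\operatorname{diag}(X,I_{k-1})$ and block diagonal starting factors whose second block is $I_{k-1}$. The last $k-1$ components never move, and the first follows (2). The codimension of the feature space is unchanged, but these starts no longer form an open set.

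## 5 HALSX with Gaussian features

In Theorem 5, the features are designed together with the data. We now let them be independent Gaussian variables, as in the synthetic experiments of [1].

We use the $\varepsilon$-net theorem [13] in the following form. For $p,\eta>0$ there is a constant $C$ with this property: for a semialgebraic family of sets of VC dimension at most $D\ge1$, a sample of at least $CD$ independent points meets every member of probability at least $p$, except with probability at most $\eta$.

**Theorem 10.** *For every Turing machine and every $\eta>0$, there is a constant $C$ with the following property. Let $d\ge3$ and $n\ge Cd$. Let $X$ have $d$ columns of independent standard Gaussian entries, with or without an additional column of ones. With probability at least $1-\eta$, there is a nonnegative real $n\times3$ matrix $\widetilde V$, depending on $X$, such that every run on $(\widetilde V,X)$ started in a cone of Theorem 5 is well defined, and converges if and only if the machine halts on the corresponding word.*

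*Proof.* Take the matrices $V,Z$ from the proof of Theorem 5, with $n_0$ rows $v_i,\nu_i$. Let $\Omega'=\{G(1,p):p\in\Omega\}$. It suffices to reproduce $T$ on this compact set, up to a positive factor.

Choose a matrix $U$ with $U^TU=n_0I$ and $\operatorname{col}Z\subseteq\operatorname{col}U\subseteq w^\perp$. Without an intercept, $U$ has three columns. With an intercept, it has four, and $\mathbf 1$ is the first column of both $U$ and $X$. Let $u_i$ be the rows of $U$ and put $B_0=U^TV/n_0$. Then $\nu_i=B_0^Tu_i$.

No form $\langle\nu_i,g\rangle$ vanishes on $\Omega'$. Hence there is $\varrho>0$ such that $\langle B_0^Tu,g\rangle$ has the sign of $\langle\nu_i,g\rangle$ whenever $\|u-u_i\|\le4\varrho$ and $g\in\Omega'$.

Let $x_a$ be the rows of $X$. Let $J$ be the matrix that pads a row of $U$ with zeros to the length of $x_a$. Define
$$\mathcal S_i=\{a:\|J^Tx_a-u_i\|\le3\varrho\}.$$
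We claim that, with probability tending to one as $n/d\to\infty$, the cone generated by $\{x_a:a\in\mathcal S_i\}$ contains a ball about $Ju_i$ whose radius does not depend on $n$ or $d$.

Let $\phi$ be a unit vector supported on the Gaussian coordinates. Split it as $\phi'+\phi''$, where $\phi'$ is supported on the first three of them and $\phi''$ on the others. For a random row $x$, the event
$$\|J^Tx-u_i\|\le3\varrho,\qquad \langle\phi',x-Ju_i\rangle\ge2\varrho\|\phi'\|$$
and the event $\langle\phi'',x\rangle\ge2\varrho\|\phi''\|$ are independent. Their probabilities have positive lower bounds that do not depend on $d$ or $\phi$. So the same is true of the set
$$\{x:\|J^Tx-u_i\|\le3\varrho,\;\langle\phi,x-Ju_i\rangle\ge2\varrho\}.$$
For fixed $i$, these sets are intersections of one set with half-spaces, so their VC dimension is at most $d+1$. By the $\varepsilon$-net theorem, with probability tending to one, all of them contain a row of $X$. By separation, the convex hull of $\{x_a:a\in\mathcal S_i\}$ then contains the ball of radius $2\varrho$ about $Ju_i$. With an intercept, this ball is taken in the hyperplane where the first coordinate is $1$. In both cases, the claim follows.

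Let $\Sigma=X^TX/n$. Its mean is $I$, and each entry has variance at most $2/n$. Hence $\mathbb E\|\Sigma J-J\|_F^2\le8(d+1)/n$. Put
$$S=(J^T\Sigma J)^{-1/2},\qquad B=JSB_0,\qquad y_i=\Sigma JSu_i .$$
As $n/d\to\infty$, we have $S\to I$ and $\|y_i-Ju_i\|\to0$ in probability. For $C$ large, the following therefore hold for all $i$, with probability at least $1-\eta$:

- $y_i=\sum_a\Gamma_{ai}x_a$ for some coefficients $\Gamma_{ai}\ge0$ that vanish when $a\notin\mathcal S_i$;
- $\langle B^Tx_a,g\rangle$ has the sign of $\langle\nu_i,g\rangle$ for all $a\in\mathcal S_i$ and $g\in\Omega'$.

Set $\widetilde V=\Gamma V\ge0$. The definitions give $B^Ty_i=\nu_i$ and
$$X^T\widetilde V=\sum_iy_iv_i^T=\Sigma JSU^TV=n_0\Sigma B .$$
The projection of $\widetilde V$ onto $\operatorname{col}X$ is thus $(n_0/n)XB$. For $g\in\Omega'$, the map of the new instance is
$$
\frac{n_0}n\sum_iv_i\sum_a\Gamma_{ai}\langle B^Tx_a,g\rangle_+=\frac{n_0}n\sum_iv_i\langle\nu_i,g\rangle_+=\frac{n_0}n\,T(g).
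$$
The first equality holds because the forms that occur in each inner sum have the same sign. ∎

## 6 Conclusion

We examined how far the guarantee for linear HALSX extends beyond features that span $\mathbb R^n$. For $d\ge2$, the update is exact precisely on categorical feature spaces. For a rank-one fit with complete observations, convergence can fail for every $2\le d\le n-1$, and it is undecidable for every $3\le d\le n-1$ once $n$ is large. Drawing $d\ge3$ Gaussian features with $n/d$ large does not remove the obstruction.

These are worst-case results, and they do not conflict with the good empirical performance reported in [1]. The undecidability results use exact arithmetic and specially constructed data, whereas the cycle of Theorem 3 survives perturbation. We leave open whether convergence is decidable for $d=2$, and whether Theorem 10 holds when $d$ is close to $n$.
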